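# Sharp Bounds on the Tolerance of Constrained *M*-Estimates to Nonunimodal Elliptical Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained *M*-estimates and *S*-estimates are Fisher consistent at elliptical densities whose radial function $g$ is nonincreasing. We ask how far this assumption can be relaxed in dimension $p\ge2$. The *tolerance* of an estimate is the supremum of the factors $M$ such that center and shape are recovered whenever $g(s')\le Mg(s)$ for all $s<s'$. For a smooth weight function $u$, positive up to its rejection point, let $T_1$ and $T_2$ be the least ratios of accumulated rise to accumulated fall of $s^{p/2}u(s)$ and $s^{p/2+1}u(s)$. The tolerance lies between $T_1$ and $T_2$, and its infimum over the tuning constants is $T_1$. It equals $T_2$ when the center is known or the constraint level is small. For nonincreasing weights without an early steep drop, it also equals $T_2$ at any given constraint level in sufficiently high dimension. The biweight tolerates nothing. For every tuning, its estimated shape can be arbitrarily elongated at a spherical density whose ratio to a two-component normal scale mixture is arbitrarily close to 1.

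*Key words and phrases.* Elliptical distributions, Fisher consistency, redescending *M*-estimates, *S*-estimates, unimodality.

## 1. Introduction and summary

The constrained *M*-estimates, or *CM*-estimates, of Kent and Tyler (1996) can be tuned for efficiency without lowering their breakdown point. The proof that they estimate the center and shape of an elliptical density assumes that the density is unimodal. We show here how much of that assumption is needed.

Throughout, $p\ge2$, and $\rho$ is nondecreasing on $[0,\infty)$ and continuous at 0, with $\rho(0)=0$ and $\rho(\infty)=1$. For a random vector $X\in\mathbb R^p$, a vector $\mu$ and a positive definite matrix $V$, put $S=(X-\mu)'V^{-1}(X-\mu)$. A *solution* is a pair $(\mu,V)$ which minimizes

$$cE\rho(S)+\tfrac12\log\det V\tag{1.1}$$

subject to

$$E\rho(S)\le\varepsilon.\tag{1.2}$$

We call $(c,\varepsilon)$, with $c\ge0$ and $0<\varepsilon<1$, the *tuning*. The case $c>0$ gives the *CM*-functionals and $c=0$ the *S*-functionals. The corresponding estimates have breakdown point about $\min(\varepsilon,1-\varepsilon)$. Solutions exist whenever $X$ has a density, by Theorem 3.1 of Kent and Tyler (1996). Its compactness argument also covers $c=0$ and the problem with $\mu$ held fixed.

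Suppose $X$ has density

$$(\det\Sigma)^{-1/2}g\{(x-t)'\Sigma^{-1}(x-t)\}.\tag{1.3}$$

Call $(\mu,V)$ *correct* if it equals $(t,\lambda\Sigma)$ for some $\lambda>0$. If $g$ is nonincreasing and shares a point of strict change with $\rho$, then all solutions are correct. This is due to Davies (1987) for *S*-functionals and to Kent and Tyler (1996, Theorem 4.1) for *CM*-functionals. Tatsuoka and Tyler (2000) relax the ellipticity, but keep a monotonicity requirement on the density. Kent and Tyler (2001) study multiple local minima of the objective function. A nonincreasing $g$ is still assumed by Lopuhaä, Gares and Ruiz-Gazen (2022, Theorem 3).

For $1\le M<\infty$, let $\mathcal G_M$ consist of the radial functions satisfying

$$g(s')\le Mg(s)\quad\text{for all }0<s<s'.$$

Equivalently, $g_0\le g\le Mg_0$ for some nonincreasing $g_0$; one may take $g_0(s)=\sup_{s'\ge s}g(s')/M$. Thus $\mathcal G_1$ is the unimodal class. Every continuous positive $g$ on $[0,\infty)$ which is eventually nonincreasing belongs to some $\mathcal G_M$.

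The *tolerance* $\tau(c,\varepsilon)$ is the supremum of those $M$ for which all solutions are correct at every $g\in\mathcal G_M$, with $\sup\emptyset=1$. We write $\tau_0(c,\varepsilon)$ for the same quantity when $\mu$ is held at the true center.

Section 2 introduces two indices, $T_1$ and $T_2$, computed from the weight function $u=2\rho'$ alone. In Section 3 we prove, under a regularity condition on $u$, that

$$\inf_{c,\varepsilon}\tau(c,\varepsilon)=T_1\qquad\text{and}\qquad\tau(c,\varepsilon)\le\tau_0(c,\varepsilon)=T_2.$$

One consequence is that weights which decay faster than $s^{-p/2-1}$ have tolerance 1, however they are tuned. Section 4 gives conditions under which $\tau(c,\varepsilon)=T_2$. Section 5 shows that the error in shape can be arbitrarily large for the biweight and for the minimum volume ellipsoid. Section 6 shows how to modify the biweight to obtain a prescribed tolerance. The proofs are collected in the Appendix.

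## 2. Motivation

*Relationship to the influence function.* Let $\psi(s)=su(s)$, and define

$$w_1(s)=s^{p/2}u(s),\qquad w_2(s)=s^{p/2+1}u(s).$$

The influence functions for location and shape have denominators $\beta_1$ and $\beta_2$, given in (7.6) and (7.7) of Kent and Tyler (1996). When $\lambda=1$, these are positive multiples of $\int gw_1'$ and $\int gw_2'$. They measure the curvature of $E\rho(S)$ at the correct pair, so a negative value should rule that pair out.

For a locally Lipschitz $w\ge0$ with $w(0)=0$, let

$$w^\uparrow(s)=\int_0^s(w')_+,\qquad w^\downarrow(s)=\int_0^s(-w')_+$$

be its accumulated rise and fall. To make $\int gw'$ small within $\mathcal G_M$, take $g$ proportional to 1 where $w$ rises and to $M$ where it falls, and cut $g$ off at some point $s$. The integral is then proportional to $w^\uparrow(s)-Mw^\downarrow(s)$. This suggests the indices

$$T(w)=\inf_{s:\,w^\downarrow(s)>0}\frac{w^\uparrow(s)}{w^\downarrow(s)},\qquad T_1=T(w_1),\qquad T_2=T(w_2),\tag{2.1}$$

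with $\inf\emptyset=\infty$. Always $T(w)\ge1$. Equality holds if $w\not\equiv0$ and $\liminf_{s\to\infty}w(s)=0$.

This reasoning is only local. Our main point is that the same indices govern pairs $(\mu,V)$ at any distance from the correct one.

*Relationship to redescending M-estimates.* Freedman and Diaconis (1982) showed that univariate redescending *M*-estimates can be inconsistent at symmetric multimodal densities. Following their work, Mizera (1994) showed how studentization with a suitable tuning constant restores consistency. For multivariate shape, no choice of tuning can raise the tolerance above $T_2$.

Two classical devices enter our proofs. One is the pairing of the two ends of a chord, as in Newton's shell theorem. The other is the one-dimensional case of Anderson's (1955) inequality.

## 3. The tolerance problem

We assume the following in Sections 3 and 4. It holds for the biweight, for which $u(s)=6(1-s)_+^2$.

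**Condition 3.1.** *The function $\rho$ is continuously differentiable, $u$ is locally Lipschitz on $[0,\infty)$, $u$ and $\psi$ are bounded, and $u(s)>0$ whenever $\rho(s)<1$.*

A solution minimizes $E\rho(S)$ among pairs having the same determinant. This is immediate for $c>0$. For $c=0$, a pair with smaller $E\rho(S)$ could be shrunk without violating (1.2). Hence every solution satisfies

$$E[u(S)(X-\mu)]=0,\tag{3.1}$$

$$pE[u(S)(X-\mu)(X-\mu)']=E[\psi(S)]\,V.\tag{3.2}$$

When the center is known, only (3.2) is required. Kent and Tyler (1996) point out that their theorem does not cover all roots of these equations. The next result does, for the stated range of $M$.

**Theorem 3.1.** *Under Condition 3.1, $T_1\le T_2$. Let $X$ have density (1.3) with $g\in\mathcal G_M$.*

(a) *If $M<T_1$, every root of (3.1) and (3.2) is correct.*

(b) *If $M<T_2$, every root of (3.2) with $\mu=t$ is correct.*

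Neither constant can be increased, even if only global minima are considered.

**Theorem 3.2.** *Assume Condition 3.1.*

(a) *If $M>T_1$, there are $g\in\mathcal G_M$ and $\varepsilon\in(0,1)$ such that no solution is correct for any $c\le p/\sup\psi$.*

(b) *If $M>T_2$, then for every tuning there is a $g\in\mathcal G_M$ at which no solution is correct, whether or not the center is known.*

**Corollary 3.1.** *Under Condition 3.1, every tuning satisfies*

$$T_1\le\tau(c,\varepsilon)\le\tau_0(c,\varepsilon)=T_2,$$

*and $\inf_{c,\varepsilon}\tau(c,\varepsilon)=T_1$.*

Since $w=w^\uparrow-w^\downarrow$, the inequality $T(w)\ge M$ is equivalent to $w\ge(M-1)w^\downarrow$. Also, $w^\downarrow(s)\ge w(z)-w(s)$ for $z<s$. These facts give a lower bound on the weights.

**Corollary 3.2.** *Under Condition 3.1, if $\tau(c,\varepsilon)\ge M>1$ for some tuning, then*

$$u(s)\ge(1-1/M)(z/s)^{p/2+1}u(z)\quad\text{for all }0<z<s.\tag{3.3}$$

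In particular, a finite rejection point forces $\tau=1$. Both the constant and the exponent in (3.3) are attained; see Section 6.

These results concern center and shape. Uniqueness of the scalar $\lambda$ is a separate univariate question, namely Condition 4.2 of Kent and Tyler (1996). When the solution is unique, their Theorem 6.1 gives strong consistency of the *CM*-estimate.

## 4. The tolerance at a fixed tuning

The example in Theorem 3.2(a) requires a particular value of $\varepsilon$. When $\varepsilon$ is fixed in advance, the constraint keeps part of the distribution close to $\mu$, and this stabilizes the location. The upper bound $T_2$ can then be attained.

**Condition 4.1.** *The function $u$ is nonincreasing, and $s^{p/4}u(s)$ is nondecreasing on $[0,s_0]$, where $\rho(s_0)=(1+\varepsilon)/2$.*

**Theorem 4.1.** *Under Condition 3.1, $\tau(c,\varepsilon)=T_2$ for all $c\ge0$ in each of the following cases:*

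(a) *$\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\rho$ and $p$;*

(b) *Condition 4.1 holds and $p\ge p_0(\varepsilon)$, where $p_0$ does not depend on $\rho$.*

*In both cases, if $g\in\mathcal G_M$ and $M<T_2$, every root of (3.1) and (3.2) which satisfies (1.2) is correct.*

Thus $T_1$ and $T_2$ are the infimum and the maximum of the tolerance over all tunings, in every dimension $p\ge2$.

The value of $p_0$ produced by the proof is very large, although particular weights allow much smaller values; see Theorem 6.1. For a general fixed tuning in low dimension, we have only the bounds of Corollary 3.1. We also do not decide whether the supremum defining the tolerance is attained.

## 5. The size of the inconsistency

One might hope that a slight departure from unimodality causes only a slight error. For rapidly redescending weights this is false. No smoothness of $\rho$ is needed here.

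**Theorem 5.1.** *Suppose $\int_0^\infty s^{p/2-1}\{1-\rho(s)\}\,ds<\infty$. Fix any tuning, any $M>1$ and any $K<\infty$. There are a real-analytic spherical density $f$ and a positive linear combination $f_0$ of two centered spherical normal densities, with $f_0\le f\le Mf_0$, such that the following hold.*

(a) *For every solution at $f$, the ratio of the largest to the smallest eigenvalue of $V$ exceeds $K$.*

(b) *For a random sample from $f$, almost surely the same is true of every sample solution for all large $n$.*

The theorem covers the biweighted *CM*- and *S*-estimates and the minimum volume ellipsoid of Rousseeuw (1985). In the example, a proportion slightly below $1-\varepsilon$ lies in a tight central cluster. The remaining component has a shallow dip at the center. A long thin ellipsoid reaches out of the dip, and so meets the constraint with less volume than a ball.

## 6. Choosing the weight function

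Consider the biweight with a power tail attached at a point $s_*$, where $(p+2)/(p+6)<s_*<1$:

$$u(s)\propto\begin{cases}(1-s)^2,&s\le s_*,\\(1-s_*)^2(s_*/s)^\gamma,&s>s_*.\end{cases}\tag{6.1}$$

For $\gamma>1$ the function $\rho$ is bounded, so the breakdown point is unchanged. If $p\ge3$ and $\gamma=p/2$, then

$$T_i=\Big\{1-w_i(s_*)\big/\max_{s\le s_*}w_i(s)\Big\}^{-1},\qquad i=1,2.\tag{6.2}$$

For example, with $p=10$ and $s_*=0.88$, the tolerance lies between 2.00 and 2.51 for every tuning. Here the biweight has been altered only where it is below 1.5% of its central value.

If $\gamma=p/2+1$, then $T_1=1$, while $T_2$ is still given by (6.2). Any value $T_2=M\in(1,\infty)$ can be obtained by the choice of $s_*$. Equality then holds in (3.3) for $z=(p+2)/(p+6)$ and all $s\ge s_*$. By Theorem 4.1(a), the tolerance is exactly $M$ for small $\varepsilon$.

For this second family, with $\varepsilon=\frac12$ and $p\ge8$, direct integration gives $s_0<\frac12$. Since $-su'(s)/u(s)\le2$ on $[0,\frac12]$, Condition 4.1 holds. So in every sufficiently high dimension, each $M\in(1,\infty)$ is the exact tolerance of a *CM*-estimate with limiting breakdown point $\frac12$.

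For a family without such a splice, the tolerance can jump directly from $\infty$ to 1.

**Theorem 6.1.** *Let $\rho(s)=1-(1+s)^{-a}$ with $a>0$, and let $p\ge12$, $\varepsilon\le\frac12$ and $c\ge0$. Then $\tau(c,\varepsilon)=\infty$ if $a\le p/2$, and $\tau(c,\varepsilon)=1$ if $a>p/2$.*

## APPENDIX

By affine equivariance, take $t=0$ and $\Sigma=I$. Statements about derivatives are understood almost everywhere, and $d\omega$ denotes surface measure on the unit sphere.

Call a function $j$ on $(0,\infty)$ *$M$-decreasing* if $j_0\le j\le Mj_0$ for some nonincreasing $j_0\ge0$. Every $g\in\mathcal G_M$ is $M$-decreasing and is bounded away from zero near the origin.

**Lemma A.1.** *If $j$ is $M$-decreasing and $\int j|w'|<\infty$, then*

$$\int jw'\ge\{1-M/T(w)\}\int j\,dw^\uparrow.$$

*Proof.* If $T(w)=\infty$, then $w^\downarrow=0$ and the claim is immediate. Otherwise $w^\uparrow\ge T(w)w^\downarrow$. The sets $\{j_0>y\}$ are initial intervals, so integration over $y$ gives $\int j_0\,dw^\uparrow\ge T(w)\int j_0\,dw^\downarrow$. Hence $\int j\,dw^\downarrow\le\{M/T(w)\}\int j\,dw^\uparrow$. □

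The next two lemmas put the estimating equations into the form required by Lemma A.1.

**Lemma A.2.** *Let $g\in\mathcal G_M$ and $\mu\ne0$, with $V$ arbitrary. Put $b=-\mu$ and $Y=X-\mu$. Then*

$$j_1(s)=E[b'Y\,S^{-p/2}1\{S>s\}]$$

*is $M$-decreasing, and is positive for small $s$.*

*Proof.* The variable inside the expectation is bounded. Write $y=r\omega$, where $r\in\mathbb R$ and $\omega$ ranges over the hemisphere $\Omega$ on which $\ell=b'\omega>0$. Put $v=\omega'V^{-1}\omega$ and $F_\omega(x)=g(x^2+|b|^2-\ell^2)$. In these coordinates,

$$S=r^2v,\qquad b'Y=r\ell,\qquad(r,\omega)\text{ has density }|r|^{p-1}F_\omega(r-\ell).\tag{A.1}$$

The powers of $|r|$ cancel in $j_1$. With $r_s=(s/v)^{1/2}$, the evenness of $F_\omega$ gives

$$\begin{aligned}j_1(s)&=\int_\Omega\ell v^{-p/2}\int_{|r|>r_s}\operatorname{sgn}(r)F_\omega(r-\ell)\,dr\,d\omega\\&=\int_\Omega\ell v^{-p/2}\int_{r_s-\ell}^{r_s+\ell}F_\omega(x)\,dx\,d\omega.\end{aligned}$$

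The last expression is linear and order preserving in $g$. If $g$ is nonincreasing, then $F_\omega$ is even and unimodal, so the inner integral is nonincreasing in $r_s\ge0$. Applying this to $g_0\le g\le Mg_0$ shows that $j_1$ is $M$-decreasing.

For $\omega$ near $b/|b|$ and $s$ small, the inner interval contains a neighborhood of 0 on which $F_\omega>0$. This gives positivity. □

**Lemma A.3.** *Let $g\in\mathcal G_M$, $\mu=0$ and $V=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1<\lambda_2$. Put $U=V^{-1/2}X$. Then*

$$j_2(s)=E[(U_1^2-U_2^2)S^{-p/2-1}1\{S>s\}]$$

*is $M$-decreasing, and is positive for small $s$.*

*Proof.* Here $S=|U|^2$. With $v=\omega'V\omega$, polar coordinates give

$$j_2(s)=\tfrac12(\det V)^{1/2}\int(\omega_1^2-\omega_2^2)\int_v^\infty g(sz)\,\frac{dz}{z}\,d\omega.$$

Interchanging $\omega_1$ and $\omega_2$ changes $v$ to $v^*=v+(\lambda_2-\lambda_1)(\omega_1^2-\omega_2^2)$. Therefore

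$$j_2(s)=\tfrac12(\det V)^{1/2}\int_{\omega_1^2>\omega_2^2}(\omega_1^2-\omega_2^2)\int_v^{v^*}g(sz)\,\frac{dz}{z}\,d\omega.\tag{A.2}$$

This is a positive mixture of dilations of $g$, and both assertions follow. □

**Proof of Theorem 3.1.** Since $w_2'=sw_1'+w_1$, we have $w_2^\downarrow(s)\le sw_1^\downarrow(s)$. Thus $w_1\ge(M-1)w_1^\downarrow$ implies $w_2\ge(M-1)w_2^\downarrow$. This proves $T_1\le T_2$.

We next show that, whenever $T_2>1$,

$$E[u(S)b'Y]=\int j_1w_1',\qquad E[u(S)(U_1^2-U_2^2)]=\int j_2w_2'\tag{A.3}$$

in the settings of Lemmas A.2 and A.3, respectively. Both identities follow from Fubini's theorem once absolute convergence is checked.

Since $T_2>1$, we have $w_2^\uparrow+w_2^\downarrow\le Cw_2$ for a constant $C$. Together with the boundedness of $\psi$, this settles the second identity. For the first, use $|w_1'|\le(|w_2'|+w_1)/s$. Integration by parts and the boundedness of $s^{1/2}u(s)$ give

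$$\int_0^S\frac{|w_2'(s)|+w_1(s)}{s}\,ds\le Cw_1(S)+(C+1)\int_0^S\frac{w_1(s)}s\,ds\le C'S^{(p-1)/2}.\tag{A.4}$$

This suffices, because $|Y|S^{-1/2}$ is bounded.

For (b), suppose $V$ is not proportional to $I$, and rotate coordinates so that Lemma A.3 applies. Since $u(0)>0$, the measure $dw_2^\uparrow$ charges every initial interval. Lemmas A.1 and A.3 then make the second expression in (A.3) strictly positive. But (3.2) says that $E[u(S)UU']$ is proportional to $I$, a contradiction.

For (a), if $\mu\ne0$, Lemmas A.1 and A.2 likewise give $E[u(S)b'Y]>0$, contrary to (3.1). So $\mu=0$, and (b) applies. □

**Proof of Theorem 3.2.** If $M>T_i$, choose $s_1$ with $w_i^\uparrow(s_1)<Mw_i^\downarrow(s_1)$. On $(0,s_1]$, let $g=M$ where $w_i'<0$ and $g=1$ elsewhere. Let $g=0$ beyond $s_1$, and normalize. Then $g\in\mathcal G_M$ and $\int gw_i'<0$. Let $Z$ have density $g(|z|^2)$.

(a) Take $i=1$ and put $H(\mu)=E\rho(|Z-\mu|^2)$. The second derivatives of $\rho(|x|^2)$ are locally bounded, and $Z$ has a bounded, compactly supported density. Hence $H$ is twice continuously differentiable. With $s=|x|^2$,

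$$\Delta\rho(|x|^2)=pu(s)+2su'(s)=2s^{1-p/2}w_1'(s).$$

So $\Delta H(0)$ is a positive multiple of $\int gw_1'<0$, and $H(\mu)<H(0)$ for some $\mu$.

Take $X=Z$ and $\varepsilon=H(0)\in(0,1)$. Then $(0,I)$ is not a solution, since it does not minimize $E\rho(S)$ at its determinant. The pair $(0,\lambda I)$ is feasible only for $\lambda\ge1$. Along these pairs, (1.1) has derivative $\{p-cE\psi(S)\}/(2\lambda)\ge0$. Hence none of them is a solution.

(b) Take $i=2$, and now put $H(V)=E\rho(Z'V^{-1}Z)$. Let $V_x=\operatorname{diag}(e^{-x},e^x,1,\dots,1)$. The second identity in (A.3) remains valid here, because $Z$ is bounded and $w_2'(s)=O(s^{p/2})$ on bounded intervals. By (A.2), for $x>0$,

$$\frac{d}{dx}H(V_x)=\frac14\int_{\omega_1^2>\omega_2^2}(\omega_1^2-\omega_2^2)\int_v^{v^*}\Big\{\int g(sz)w_2'(s)\,ds\Big\}\frac{dz}z\,d\omega.$$

The expression in braces is continuous in $z$ and negative at $z=1$. Thus $H(V_x)<H(I)$ for small $x>0$. Shrinking $V_x$ slightly, we obtain a matrix $W$ and a number $h$ with

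$$\det W<1,\qquad H(W)<h<H(I).$$

Choose $m>0$ so small that $mh<\varepsilon$, $m(1-h)<1-\varepsilon$ and $cmh<-\frac12\log\det W$. Let $X_n$ be the mixture of $Z/n$, $Z$ and $nZ$ with probabilities

$$1-\varepsilon-m(1-h),\qquad m,\qquad\varepsilon-mh.$$

Its radial function belongs to $\mathcal G_M$, since the defining inequality is preserved by dilations and mixtures. For each fixed $V$,

$$E\rho(X_n'V^{-1}X_n)\to\varepsilon+m\{H(V)-h\}.$$

For large $n$, the pair $(0,W)$ is therefore feasible, with objective at most $c\varepsilon+\frac12\log\det W$. Now consider the pairs $(0,\lambda I)$.

- For $\lambda\le1$, they are infeasible.
- For $1\le\lambda\le e^{2c/p}$, their objective is at least $cE\rho(e^{-2c/p}|X_n|^2)\ge c(\varepsilon-mh)-o(1)$.
- For $\lambda>e^{2c/p}$, their objective is at least $c$.

So for large $n$, the pair $(0,W)$ is strictly better than every feasible correct pair. □

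For Theorem 4.1 we need to locate the mass of $j_1$.

**Lemma A.4.** *In the setting of Lemma A.2,*

$$\nu(ds)=\tfrac p2|b|^{-2}s^{p/2-1}j_1(s)\,ds$$

*is a probability measure. Suppose also that Condition 3.1 and (1.2) hold. For $s>0$ and $k>1$, put $q=\varepsilon/\rho(s/k)+k^{(1-p)/2}$. Then*

$$\nu(0,s]\ge1-pq,\tag{A.5}$$

*and, if $p\ge3$,*

$$\nu(0,s]\ge(1-q)_+^3/9.\tag{A.6}$$

*Proof.* In (A.1), condition on $\omega$ and $z=|r-\ell|$. Then $r=\ell\pm z$ with probabilities proportional to $|\ell\pm z|^{p-1}$. These two points are the ends of a chord of the sphere with center $b$ and radius $R=|X|$. Put

$$S^+=(\ell+z)^2v,\qquad N=|b|^{-2}E[b'Y\mid\omega,z].$$

Since $\ell+z\ge|\ell-z|$, we have $E[b'Y\phi(S)\mid\omega,z]\ge0$ whenever $\phi\ge0$ and $x^{p/2}\phi(x)$ is nondecreasing. In particular, $N\ge0$. Also $EN=1$, because $R$ is a function of $(\omega,z)$ and $E[b'Y\mid R]=|b|^2$.

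Take $\phi(x)=\min\{1,(s/x)^{p/2}\}$. Fubini's theorem gives $\nu(0,s]=|b|^{-2}E[b'Y\phi(S)]$. Applying the preceding inequality to $\phi$ and to $1-\phi$, we obtain

$$E[N;S^+\le s]\le\nu(0,s]\le1.\tag{A.7}$$

Hence $\nu$ is a probability measure.

The event $S^+>kS$ can occur only at the nearer end of the chord, and only if that end has conditional probability below $k^{(1-p)/2}$. Markov's inequality and (1.2) therefore give $P(S^+>s)\le q$.

With $x=\min(\ell,z)/\max(\ell,z)$,

$$E[r\mid\omega,z]=\ell+z\tanh\{(p-1)\operatorname{artanh}x\}.\tag{A.8}$$

By the subadditivity of $\tanh$, this is at most $p\ell$. So $N\le p$, and (A.5) follows from (A.7).

The quantity (A.8) is also at least $\frac12\min(p\ell,\ell+z)$. This is clear if $\ell\ge z$. If $\ell<z$, use $\operatorname{artanh}x\ge x$ and $\tanh y\ge\frac12\min(y,1)$. Writing $\xi=b'Y/|b|$ and using $\ell+z\ge|Y|$, we get

$$N\ge\tfrac12\min\{p\xi^2/|Y|^2,\ |\xi|/|b|\}.$$

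Given $R$, we have $\xi=|b|+R\theta$ and $|Y|^2\le\xi^2+R^2$, where $\theta$ is one coordinate of a uniform unit vector. For $p\ge3$, the density of $\theta$ is even, unimodal and at most $\sqrt p/2$. For $0<\delta\le1$, the density bound and the unimodality give, respectively,

$$P(|\xi|<\delta R/\sqrt p\mid R)\le\delta,\qquad P(|\xi|<\delta|b|\mid R)\le\delta/(1+\delta).$$

These two events are nested given $R$, and outside them $N\ge\delta^2/3$. Thus $P(N<\delta^2/3)\le\delta$. It follows that, for every event $B$,

$$E[N;B]\ge\int_0^{P(B)}\frac{\delta^2}3\,d\delta=\frac{P(B)^3}9.$$

Now (A.6) follows from (A.7). □

**Proof of Theorem 4.1.** Let $g\in\mathcal G_M$ with $M<T_2$. By Theorems 3.1(b) and 3.2(b), it suffices to prove that $E[u(S)b'Y]>0$ for every feasible pair with $\mu\ne0$.

For any $s_0\in(0,\infty]$, write

$$w_1'=\frac{w_2'-w_1}s,\qquad\frac1s=\min\Big(\frac1s,\frac1{s_0}\Big)+\frac{(1-s/s_0)_+}s.$$

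The function $j_1(s)\min(1/s,1/s_0)$ is $M$-decreasing. By Lemma A.1, its integral against $w_2'$ is nonnegative. All the integrals converge absolutely by (A.4). Dropping this term from (A.3) gives

$$|b|^{-2}E[u(S)b'Y]\ge\int A\,d\nu,\tag{A.9}$$

where

$$A(s)=\Big\{\Big(1+\frac2p\Big)u(s)+\frac2psu'(s)\Big\}\Big(1-\frac s{s_0}\Big)_+-\frac2pu(s).$$

(a) Choose $s_0$ so small that the expression in braces is nonnegative on $[0,s_0]$. Then $A\ge-\sup u$ everywhere, and $A\ge u(0)/2$ on some interval $(0,s_1]$. In (A.5), take $s=s_1$, then $k$ large, and then $\varepsilon$ small. This makes $\nu(0,s_1]$ as close to 1 as required, uniformly in $g$, $\mu$ and $V$. So (A.9) is positive.

(b) Take $s_0$ from Condition 4.1. Choose $\zeta\in(0,1)$, depending only on $\varepsilon$, with $\zeta^2(1+\varepsilon)/2>\varepsilon$. Since $\rho$ is concave, $\rho(\zeta^2s_0)\ge\zeta^2(1+\varepsilon)/2$. Apply (A.6) with $s=\zeta s_0$ and $k=1/\zeta$, so that

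$$q\le\frac{2\varepsilon}{\zeta^2(1+\varepsilon)}+\zeta^{(p-1)/2}.$$

Thus $\nu(0,\zeta s_0]\ge\eta>0$ for all large $p$. Both $\eta$ and the threshold for $p$ depend only on $\varepsilon$.

By Condition 4.1, the expression in braces in $A$ is at least $u/2$ on $[0,s_0]$. Since $u$ is nonincreasing, $\int_{(0,\zeta s_0]}u\,d\nu\ge\eta\int u\,d\nu>0$. Hence

$$\int A\,d\nu\ge\Big\{\frac{(1-\zeta)\eta}2-\frac2p\Big\}\int u\,d\nu,$$

which is positive for $p>4/\{(1-\zeta)\eta\}$. □

**Proof of Theorem 5.1.** Let $\kappa=1-\rho$, and let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density. Consider the density

$$h(x)\propto\varphi_\sigma(x)\{M-(M-1)e^{-|x|^2}\}.$$

The ratio $h(x)/h(0)$ is at most $M$. As $\sigma\to\infty$, it tends to a limit greater than 1 for each $x\ne0$. By dominated convergence we can fix $\sigma$ so that

$$B_0=h(0)\int\kappa(|y|^2)\,dy\ <\ B_2=\int\kappa(|y|^2)h(y_1e_1)\,dy,$$

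where $e_1$ is the first coordinate vector. Choose $B_1\in(B_0,B_2)$. For small $m>0$, put

$$v_m=\frac m{\varepsilon B_1},\qquad V_m=\operatorname{diag}\big(1,v_m^{2/(p-1)},\dots,v_m^{2/(p-1)}\big),$$

so that $(\det V_m)^{1/2}=v_m$. By the continuity of $\kappa$ at 0, choose $\delta_m\le m$ with $\int\kappa(x'V_m^{-1}x)\varphi_{\delta_m}(x)\,dx\ge1-m^2$. Define

$$f_m=(1-\varepsilon-m)\varphi_{\delta_m}+(\varepsilon+m)h.$$

Each $f_m$ has the form required in the theorem.

Let $P_m$ be any distribution under which $E\kappa(S)$ is within $m^2$ of its value under $f_m$, uniformly in $(\mu,V)$. We claim that, for small $m$, every solution at every such $P_m$ has eigenvalue ratio greater than $K$.

As $m\to0$, a change of variables and dominated convergence give $\int\kappa(x'V_m^{-1}x)h(x)\,dx=v_m\{B_2+o(1)\}$. At the pair $(0,V_m)$, therefore,

$$E\kappa(S)\ge1-\varepsilon-m+mB_2/B_1+o(m)>1-\varepsilon.$$

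So this pair is feasible, and its objective is at most $c\varepsilon+\log v_m$.

Suppose the claim fails along a sequence $m\to0$, with solutions $(\mu_m,W_m)$ whose eigenvalue ratios are at most $K$. Put $d_m=(\det W_m)^{1/2}$. Comparing objectives gives $d_m\le e^cv_m$, so $W_m\to0$.

At these solutions, the component $h$ contributes $O(d_m)$ to $E\kappa(S)$. Hence $E\rho(S)\ge\varepsilon-o(1)$, and a second comparison of objectives gives $d_m\le v_m\{1+o(1)\}$.

Next, $\mu_m\to0$. Otherwise, along a subsequence, $S\to\infty$ in probability under $\varphi_{\delta_m}$. Then $E\kappa(S)\to0$, contrary to (1.2).

Dominated convergence now gives $\int\kappa(S)h=d_m\{B_0+o(1)\}$, and so

$$E\kappa(S)\le1-\varepsilon-m+mB_0/B_1+o(m)<1-\varepsilon.$$

This violates (1.2) and proves the claim.

Fix a small $m$ and take $f=f_m$. Part (a) is immediate. For (b), note that $\kappa(S)$ is a mixture of indicators of ellipsoids. Ellipsoids form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly, almost surely (Pollard, 1984, Chapter II). The empirical distribution therefore eventually qualifies as a $P_m$. □

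**Proof of Theorem 6.1.** If $a>p/2$, then $w_2(s)\to0$ and $T_2=1$. If $a\le p/2-1$, then $w_1$ is increasing and $T_1=\infty$. Corollary 3.1 settles both cases.

Otherwise $5\le p/2-1<a\le p/2$ and $T_2=\infty$. It suffices to show that (A.9) is positive with $s_0=\infty$. Dividing $u$ by $2a$, we have

$$A(s)\ge(1+s)^{-a-1}\Big\{1-\Big(1+\frac2p\Big)\frac s{1+s}\Big\}.$$

Thus $A\ge0$ on $(0,p/2]$, and $A\ge-7^{-6}/6>-2\times10^{-6}$ beyond that point.

Let $s_1=6^{1/a}-1<0.44$, so that $\rho(s_1)=5/6$. Apply (A.6) with $k=3/2$ and $s=3s_1/2$. Here $q\le0.6+(3/2)^{-11/2}<0.71$, so $\nu(0,3s_1/2]>0.0027$.

On this interval the expression in braces exceeds $\frac12$, and

$$(1+s)^{-a-1}\ge(1+s_1)^{-3(a+1)/2}\ge6^{-2}.$$

Hence $\int A\,d\nu>0.0027/72-2\times10^{-6}>0$. □
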